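# Approximate Geodesic Distances in Nearly Logarithmic Space with Recursive Skeleton Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We present a deterministic algorithm that measures the intrinsic geometry of arbitrary-shaped clusters with almost no memory. Its input is an undirected graph on $n$ points with positive weights, such as the neighborhood graph of a dataset, which it may read repeatedly but not modify. For every fixed $\epsilon>0$ it computes any shortest-path distance within a factor $1+\epsilon$ using $O(\log n\,(\log\log n)^2)$ bits, in quasi-polynomial time. The exact problem is NL-complete. To our knowledge, nothing better than Savitch's $O(\log^2 n)$ bits was known for any constant approximation factor. A second algorithm obtains the same accuracy in polynomial time with $O(n^\delta)$ bits, for every fixed $\delta>0$. Both represent the data by a hierarchy of skeleton sets that is never stored. Consequences include geodesic clustering with a fixed number of centers and the estimation of density-based distances from a long i.i.d. stream.

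## 1 Introduction

When clusters are not convex, the useful distance between two points is measured along the data, through paths of short edges. Such geodesic distances are a basic tool in nonparametric clustering and manifold learning. They carry more information than connected components. A thin trail of outliers merges two components, while a suitably weighted geodesic distance can still keep them apart. Their cost is memory, since standard shortest-path algorithms keep a label for every point. Choromanski, Kumar and Liu (2015) proposed to summarize a cluster by a *skeleton set*, a random sample whose members are linked by short-edge paths. Their skeletons grow with the complexity of the shape, and they ask for a better understanding of the memory used. This raises a more basic question: how much memory is needed to measure distances along a shape at all?

In this paper we show that nearly logarithmic memory suffices, provided that the data can be reread and a factor $1+\epsilon$ is tolerated. We make no assumption about shape, dimension or separation, so the result holds for shortest paths in all undirected graphs with positive weights. To find distances within neighborhoods of $K$ points, our Skeleton-based Distance (SD) algorithm first finds them within neighborhoods of about $\sqrt K$ points. It uses those distances to join the points of a skeleton, and then solves a second problem of size about $\sqrt K$ on the skeleton. Points are joined only if they are *mutual* near neighbors. Every step can therefore be undone from a short label, and the whole recursion shares one pointer into the data.

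These are results about memory. The algorithms are slow, and they measure the cheapest path between two points, not the number of paths.

### 1.1 Related work

Geodesic distances in neighborhood graphs underlie Isomap (Tenenbaum et al., 2000) and density-based distances (Bijral et al., 2011). Mutual nearest-neighbor graphs are a classical tool in clustering (Brito et al., 1997).

The midpoint recursion of Savitch (1970) computes distances with polynomially bounded weights in space $O(\log^2 n)$. Exact distance is NL-complete even in unweighted undirected graphs (see Tantau, 2007, who studies logspace approximation). It is thus as hard as directed reachability, for which the standard polynomial-time bound is space $n/2^{\Theta(\sqrt{\log n})}$ (Barnes et al., 1998). Recent work on that problem uses additional catalytic memory (Chmel et al., 2026), which we do not use.

Much more is known for undirected *connectivity*. Nisan et al. (1992) used landmarks to reach space $O(\log^{3/2}n)$. Trifonov (2008) reached $O(\log n\log\log n)$ by simulating the parallel algorithm of Chong and Lam (1995), and Reingold (2008) reached $O(\log n)$. Kosowski (2013) gives time–space tradeoffs, and Murtagh et al. (2017) solve Laplacian systems in nearly logarithmic space. These methods do not give constant-factor distance estimates. We borrow the two-call recursion pattern from Chong and Lam and from Trifonov, and reversible edge labels from Reingold.

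Our geometric argument is related to hopsets (Cohen, 2000). The alternative between a path with few hops and a nearby sampled vertex comes from Thorup and Zwick (2006); see also Huang and Pettie (2019). Andoni et al. (2020) build graphs on hitting sets of nearest-neighbor lists, with constant distortion. Squaring a graph while retaining only nearest neighbors appears in Censor-Hillel et al. (2019), and nearest-neighbor hopsets are used by Chang and Quek (2026). These constructions keep data for every vertex. Our contribution is a recursion that loses a factor close to one at each step and whose memory at each step depends essentially only on the size of the neighborhood.

## 2 Clustering Framework

The data is an undirected graph $G$ on $V=\{1,\dots,n\}$ whose weights are positive integers with $n^{O(1)}$ bits. For example, distinct points with integer coordinates may be joined by an edge of weight $\|u-v\|^2$ whenever they are close. The graph need not be written down. It is enough that each bit of each weight can be computed from the read-only data in space $O(\log n)$. We count bits of working memory, and the output is write-only. Logarithms are binary, and we assume that $n$ is large by adding isolated vertices.

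We write $d_H$ for the shortest-path distance in a weighted multigraph $H$. A graph $F$ *dominates* $H$ if every edge $uv$ of $F$ has weight at least $d_H(u,v)$. In that case $d_F\ge d_H$, so domination is transitive.

### 2.1 Skeleton-based Distance (SD) Algorithm

Given the accuracy $\epsilon$, put
$$t=12+\lceil\log\log n\rceil,\qquad \lambda=t+\lceil\log(1/\epsilon)\rceil,\qquad \eta=4^{-\lambda}.$$
Level $j$ of the algorithm handles neighborhoods of $K_j=2^{\ell_j}$ points, where
$$\ell_0=\min\{t\lambda,\lceil\log n\rceil\},\qquad g_j=\lceil 2\ell_{j-1}/t\rceil,\qquad \ell_j=2\ell_{j-1}-2g_j .$$
Let $J$ be the first index with $K_J\ge n$, and put
$$C_j=4\cdot3^j,\qquad \Lambda=C_Jn^4,\qquad q=\big\lceil\log\big(2C_J/\eta+4C_J\lceil\log\Lambda\rceil+6\big)\big\rceil .$$

A positive integer is *short* if it has at most $2\lambda+1$ significant binary digits. Rounding up to a short number costs a factor of at most $1+\eta$. The Appendix reduces the problem to short weights that are at most $n^3$.

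> **Algorithm 1:** $\mathrm{SD}_j(H)$, with $K=K_j$
>
> 1. $H\leftarrow \mathrm{Prune}_K(H)$.
> 2. If $j=0$, return $\mathrm{Power}_K(H,\ell_0)$.
> 3. $B\leftarrow\mathrm{Power}_K\big(H\cup \mathrm{SD}_{j-1}(H),\,q\big)$.
> 4. $U\leftarrow\bigcup_\sigma \mathrm{SD}_{j-1}\big(B[S_\sigma]\big)$, over all seeds $\sigma$ of level $j$.
> 5. Return $\mathrm{Power}_K(B\cup U,\,2)$.

All graphs have vertex set $V$, and unions keep parallel edges. The graph $B[S]$ keeps the edges with both ends in $S$. The estimate of $d_G(x,y)$ is the weight of the edge $xy$ in $\mathrm{SD}_J(G)$, or $\infty$ if there is no such edge.

#### 2.1.1 Subprocedure *Prune*

$\mathrm{Prune}_K(F)$ first deletes loops and keeps one lightest edge between each pair of vertices. It then keeps an edge $uv$ of weight $w$ exactly when $w<\Lambda$ and each of $u,v$ has at most $K$ neighbors along edges of weight at most $w$. The result has degree at most $K$.

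#### 2.1.2 Subprocedure *Power*

The square $F^2$ contains the edges of $F$ and one additional edge for every two-edge walk, taken up to reversal. The weight of that edge is the length of the walk, rounded up to a short number. Starting from $F_0=\mathrm{Prune}_K(F)$, set $F_{i+1}=\mathrm{Prune}_K(F_i^2)$. Then $\mathrm{Power}_K(F,h)=F_h$.

#### 2.1.3 Skeleton sets

A seed of level $j\ge1$ consists of a modulus $\pi\in[K_j,K_j^6]$ and $t$ pairs $(c_i,c_i')$ of residues modulo $\pi$. It has $O(t\ell_j)$ bits. With $\theta=2^{g_j}/K_{j-1}$, its skeleton set is
$$S_\sigma=\{v\in V:\ (c_iv+c_i')\bmod\pi<\lceil\theta\pi\rceil\ \text{ for some } i\le t\}.$$
Every estimate is an upper bound on a true distance. A bad seed therefore cannot cause an underestimate, and the algorithm can try them all.

### 2.2 Walking on graphs that are not stored

Unroll Algorithm 1 into a list of lines. Each line defines a graph from earlier lines by a union, a union over seeds, a restriction, a square or a pruning. The body of step 4 is written once, with $\sigma$ as a variable.

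The machine has a single register holding a vertex. In each graph, the edges at a vertex have distinct *labels*. Each line provides a procedure $\mathrm{Move}(e)$. If the current vertex has no edge labelled $e$, the procedure fails and leaves the register unchanged. Otherwise it puts the other endpoint in the register and returns the weight of the edge and its label at that endpoint. The returned label undoes the move. The procedures are as follows.

* **Input.** The label is the name of the neighbor.
* **Union.** The label specifies an operand, or a seed, together with a label in the corresponding graph.
* **Restriction.** Test whether the register lies in $S_\sigma$ before and after the move. Undo the move if the second test fails.
* **Square.** The label consists of one or two operand labels. Make these moves, undoing the first if the second fails. Return the resulting labels in reverse order.
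* **Pruning.** The label is the rank of the neighbor among the distinct neighbors in the operand, ordered by lightest weight and then by name. A surviving edge has rank at most $K$ at both ends.

Pruning must compare vertex names without storing them. To read one bit of the name of a neighbor, move there, read that bit of the register, and move back. In this way two neighbors, or a neighbor and the current vertex, can be compared bit by bit. A constant number of nested loops over operand labels then suffices to discard loops and repeated neighbors, to count the neighbors up to a given weight, and to compute ranks.

To execute $\mathrm{Move}(i)$ in a pruned graph, find a lightest edge to the neighbor of rank $i$, test the pruning condition, and move along the edge. At the other end the returned label identifies the origin. Use it to compute the rank of the origin and to test the condition there. Undo the move if that test fails.

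Suppose that a line and its operands have labels of at most $f$ bits. Apart from its recursive calls, its procedure keeps a constant number of labels, counters, weights and bit positions. Its stack frame therefore has
$$O(f+\lambda)\ \text{ bits.}\tag{1}$$
Arithmetic and membership tests make no recursive calls, so they share $O(\log n)$ bits of scratch space.

## 3 Theoretical analysis

In this section we state the guarantees. We need the following definition.

**Definition 3.1.** A number $\hat d$ is a *$(1+\epsilon)$-estimate* of $d\in[0,\infty]$ if $d\le\hat d\le(1+\epsilon)d$.

**Theorem 3.1.** *Let $G$ be an undirected graph with positive weights, given read-only as in Section 2. Let $x,y\in V$ and $1/n\le\epsilon\le1$. A deterministic algorithm computes a $(1+\epsilon)$-estimate of $d_G(x,y)$ in space*
$$O\Big(\log n\cdot\log\log n\cdot\log\frac{\log n}{\epsilon}\Big).$$
*If the distance is finite, it can print an $x$–$y$ walk of at most the estimated length in the same space.*

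For fixed $\epsilon$, Theorem 3.1 says that a geodesic distance needs only $O((\log\log n)^2)$ times the memory of one pointer. The running time is then $n^{O((\log\log n)^2)}$. With more memory it becomes polynomial.

**Theorem 3.2.** *Fix $\epsilon,\delta\in(0,1/2]$. On the same inputs, a deterministic algorithm computes a $(1+\epsilon)$-estimate of $d_G(x,y)$ in space $O(n^\delta)$ and time $n^{O(\delta^{-1}\log(1/(\epsilon\delta)))}$.*

The dependence on $\epsilon$ in Theorem 3.1 meets a known barrier.

**Proposition 3.3.** *Suppose that $(1+\epsilon)$-estimates in unweighted undirected graphs can be computed in deterministic space $f(n,\epsilon)\ge\log n$. Then, given an integer $2\le L\le N$, directed reachability on $N$ vertices can be decided in space $O\big(f(N(L+1),1/L)\log N/\log L\big)$.*

For $\epsilon\le1/\log n$, our bound is $O(\log n\log\log n\log(1/\epsilon))$. Improving it by more than the factor $\log\log n$ would thus give $\mathrm{NL}\subseteq\mathrm{DSPACE}(o(\log^2n))$.

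For clustering we obtain the following.

**Corollary 3.4.** *Fix $\epsilon,\delta\in(0,1/2]$. Each task below can be done in space $O(\log n(\log\log n)^2)$ and time $n^{O((\log\log n)^2)}$. Each can also be done in space $O(n^\delta)$ and polynomial time.*

*(a) Let $\kappa$ be fixed, and let $G$ be connected with polynomially bounded weights. Choose $\kappa$ centers among the points and assign every point to one of them, so that the $\kappa$-center, $\kappa$-median or $\kappa$-means cost under $d_G$ is within $1+\epsilon$ of optimal.*

*(b) Let the vertices of an undirected graph be $n$ regions $Q_z$, such as grid cells, with adjacency and membership decidable in space $O(\log n)$. For an unknown distribution $\mu$ and a given $n^{-O(1)}\le\gamma\le1$, give the edge $zz'$ the weight*
$$\frac1{\mu(Q_z)+\gamma}+\frac1{\mu(Q_{z'})+\gamma}.$$
*From one pass over an unbounded i.i.d. stream from $\mu$, compute with probability at least $3/4$ a $(1+\epsilon)$-estimate of the distance between two given regions. The time bound includes the points read, and the space bound excludes the current point.*

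The proofs are given in the Appendix. Both theorems rest on the next lemma.

### 3.1 Skeleton Lemma

Think of $r(z)$ as an upper bound on the distance from $z$ to a skeleton. The lemma shows that a shortest path can visit the skeleton every few hops at a small total cost.

**Lemma 3.1.** *Let $H$ have weights at least $1$, and write $d=d_H$. Let $r:V\to(0,\infty]$ and $C,\alpha\ge1$. Suppose that $F$ contains $H$ and has an edge $zz'$ of weight at most $\alpha\, d(z,z')$ whenever $0<d(z,z')<r(z)/C$. Let $P$ be a shortest path in $H$ from $x$ to $y\ne x$, of length $D$.*

*(a) For every integer $m\ge1$ there are vertices $x=a_0,a_1,\dots,a_s,a_{s+1}=y$, in this order on $P$ and with $a_1,\dots,a_s$ distinct, such that*
$$\sum_{i=1}^s r(a_i)\le CD/m .$$
*Each pair $a_i,a_{i+1}$ is joined in $F$ by a walk with at most $2m+2$ edges and length at most $\alpha\,d(a_i,a_{i+1})$.*

*(b) If $r$ is $1$-Lipschitz and $D\le r(x)$, then $x$ and $y$ are joined in $F$ by a walk with at most $2C\ln D+2$ edges and length at most $\alpha D$.*

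*Proof.* Put $z_0=x$. If $z_i\ne y$, let $z_{i+1}$ be the first later vertex of $P$ at distance at least $r(z_i)/C$ from $z_i$, or $y$ if there is none. Let $z_N=y$ be the last term.

The predecessor of $z_{i+1}$ on $P$ is at distance less than $r(z_i)/C$ from $z_i$. Hence $F$ joins $z_i$ to $z_{i+1}$ by at most two edges, of total weight at most $\alpha\,d(z_i,z_{i+1})$. Also
$$r(z_i)\le C\,d(z_i,z_{i+1})\qquad(0\le i\le N-2).\tag{2}$$

(a) By (2), these radii sum to at most $CD$. Split the indices $0,\dots,N-2$ into $m$ residue classes modulo $m$. Some class, possibly empty, has radii summing to at most $CD/m$. Take its vertices as $a_1,\dots,a_s$. Consecutive vertices $a_i,a_{i+1}$ are at most $m+1$ indices apart.

(b) Let $e_i=d(z_i,y)$. Then $r(z_i)\ge r(x)-d(x,z_i)\ge e_i$. So (2) gives $e_{i+1}\le(1-1/C)e_i$ for $i\le N-2$. Since $e_{N-1}\ge1$, we have $N-1\le C\ln D$. ∎

## 4 Conclusions

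We have shown that $(1+\epsilon)$-approximate geodesic distances in undirected graphs can be computed in nearly logarithmic space when the input can be reread. Skeleton sets make this possible even though none of them is stored. The results are asymptotic, and we report no experiments. It remains open whether space $O(\log n)$ suffices for fixed $\epsilon$, and whether polylogarithmic space is compatible with polynomial time. It would also be interesting to approximate the number of disjoint paths between two points with similar memory.

## 5 Appendix

### 5.1 Proof of Theorem 3.1

Assume $x\neq y$. We prove the theorem with factor $(1+\epsilon)^3$ for $1/(7n)\le\epsilon\le1$. Applying this with $\epsilon/7$ gives the statement.

**Weights.** We use standard scaling (Klein and Subramanian, 1997). Let $M$ be the power of two in $[2n/\epsilon,4n/\epsilon)$. For each $i\ge0$, up to the bit length of the total weight, delete the edges heavier than $2^i$ and replace every other weight $w$ by $\lceil wM/2^i\rceil$. The new weights are at most $M\le n^3$.

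After multiplication by $2^i/M$, the new distance is never smaller than $d_G(x,y)$. If $2^{i-1}<d_G(x,y)\le2^i$, it exceeds $d_G(x,y)$ by at most $n2^i/M\le\epsilon\,d_G(x,y)$. We output the least rescaled estimate over all $i$, in floating point. Rounding the new weights up to short numbers costs another factor $1+\eta\le1+\epsilon$. This reduction uses $O(\log n)$ bits, so we may assume that the weights are short and at most $n^3$.

**Parameters.** We claim that
$$J\le2t,\qquad \ell_j\le2^j\ell_0,\qquad 2^J\ell_0=O(\log n),\qquad \lambda=O(\ell_0),\qquad q=O(\lambda).\tag{3}$$
The first four bounds are clear if $J=0$, since $\lambda=O(\log n)$. Otherwise $\ell_0=t\lambda$, and inductively $g_j\le3\ell_{j-1}/t$. Thus
$$\tfrac32\ell_{j-1}\le2(1-3/t)\ell_{j-1}\le\ell_j\le2\ell_{j-1}.$$
This gives $J\le2t$ and
$$2\log n>\ell_J\ge2^J\ell_0(1-3/t)^{2t}\ge(3/4)^{24}\,2^J\ell_0.$$
In both cases $C_J=O(\log^2n)$ and $\log\Lambda=O(\log n)$, so $q=O(\lambda)$. Every weight that occurs is short and less than $4\Lambda$, so it fits in $O(\lambda)$ bits, as used in (1).

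Define $\alpha_0=(1+\eta)^{\ell_0}$ and $\alpha_j=(1+\eta)^{q+4}\alpha_{j-1}^2$. By (3),
$$\ln\alpha_J\le\eta\,2^J(\ell_0+q+4)=O(\eta\log n).$$
Since $\eta\le\epsilon/\log^2n$, we have $\alpha_j\le1+\epsilon\le2$ for all $j\le J$.

**Radii.** Let $\rho_K^H(x)$ be the largest $r\le\Lambda$ such that at most $K$ vertices $v$ satisfy $d_H(x,v)<r$. It has three properties.

* **(R1)** $\rho_K^H(y)\ge\rho_K^H(x)-d_H(x,y)$, by the triangle inequality.
* **(R2)** If $\rho_K^H(x)<\Lambda$, the closed ball of this radius around $x$ has more than $K$ vertices.
* **(R3)** Suppose that $F$ dominates $H$ and has an edge $uv$, with $u\ne v$, of weight $w<\min\{\rho_K^H(u),\rho_K^H(v)\}$. Then $\mathrm{Prune}_K(F)$ has an edge $uv$ of weight at most $w$.

For (R3), note that $w<\Lambda$. All neighbors of $u$ along edges of weight at most $w$ lie in the open ball of radius $\rho^H_K(u)$, so there are at most $K$ of them. The same holds for $v$.

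**Lemma 5.1.** *Let $F$ dominate $H$. Then $\mathrm{Power}_K(F,h)$ dominates $H$. Suppose also that $F$ has a walk from $x$ to $y\ne x$ with at most $2^h$ edges and length $w$, and that $w'=(1+\eta)^hw<\rho_K^H(x)/2$. Then $\mathrm{Power}_K(F,h)$ has an edge $xy$ of weight at most $w'$.*

*Proof.* Squaring and pruning preserve domination. By (R1), every vertex $u$ of the walk has $\rho_K^H(u)\ge\rho_K^H(x)-w>w'$. So (R3) applies to every edge of weight at most $w'$ between distinct vertices of the walk.

It follows by induction on $i\le h$ that every subwalk with at most $2^i$ edges and distinct ends is spanned by an edge of $F_i$, of weight at most $(1+\eta)^i$ times its length. For the inductive step, split the subwalk into two halves. If one half has equal ends, use the edge for the other half. Otherwise use the two-edge walk formed by their edges. ∎

The next lemma combines the reduction modulo a prime of Fredman et al. (1984) with pairwise independence.

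**Lemma 5.2.** *Let $j\ge1$, $K=K_j$ and $k=K_{j-1}$. Let $Y\subseteq V$ have at most $K$ elements. Let $Y_1,\dots,Y_s\subseteq Y$, with $s\le K$, have at least $k$ elements each. Then some seed $\sigma$ of level $j$ satisfies $|S_\sigma\cap Y|\le k$ and $S_\sigma\cap Y_i\ne\emptyset$ for all $i$.*

*Proof.* Fewer than $K^2\log n$ primes are smaller than $K$ or divide a nonzero difference of two elements of $Y$. The $i$th prime is at most $i^2+1$, and $K\ge2\log n$. So there is a prime $\pi\in[K,K^6]$ modulo which the elements of $Y$ are distinct.

Choose the $t$ pairs of residues independently and uniformly. Each pair selects the elements of $Y$ pairwise independently, with a common probability in $[\theta,2\theta]$, where $\theta=2^{g_j}/k$. Recall that $K=k^2\,2^{-2g_j}$ and $g_j\ge2t$.

By Chebyshev's inequality, one pair misses $Y_i$ with probability at most $1/(\theta k)=2^{-g_j}$. All $t$ pairs miss it with probability at most $k^{-2}\le1/(4K)$. Hence some $Y_i$ is missed with probability at most $1/4$.

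Moreover, $\mathbb E|S_\sigma\cap Y|\le2t\theta K=2t\,2^{-g_j}k\le k/2$. So $|S_\sigma\cap Y|>k$ with probability at most $1/2$. Some seed avoids both events. ∎

**Lemma 5.3.** *Let $H$ have short weights and let $j\le J$. Then $\mathrm{SD}_j(H)$ dominates $H$. If*
$$0<d_H(x,y)<\rho^H_{K_j}(x)/C_j,$$
*then $\mathrm{SD}_j(H)$ has an edge $xy$ of weight at most $\alpha_j\,d_H(x,y)$.*

*Proof.* All operations preserve domination. We prove the second claim by induction on $j$. Write $K=K_j$ and $D=d_H(x,y)$.

By (R1) and (R3), a shortest $x$–$y$ path survives step 1. That step cannot decrease any distance or any radius. The hypothesis therefore holds for the pruned graph with the same $D$, and from now on $H$ denotes that graph. Put
$$R=\rho_K^H(x)>C_jD,\qquad Y=\{v:d_H(x,v)<R\},$$
so that $|Y|\le K$.

If $j=0$, a shortest path lies in $Y$ and has fewer than $2^{\ell_0}$ edges. Since $\alpha_0D\le2D<R/2$, Lemma 5.1 proves the claim.

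Let $j\ge1$. Write $k=K_{j-1}$, $C=C_{j-1}$, $\alpha=\alpha_{j-1}$ and $r=\rho_k^H$. Then $R>3CD\ge12D$. By induction, $F=H\cup\mathrm{SD}_{j-1}(H)$ satisfies the hypothesis of Lemma 3.1.

*Choosing a skeleton.* Lemma 3.1(a), with $m=C/\eta$, gives vertices $a_1,\dots,a_s$ with $\sum_i r(a_i)\le\eta D$. They are distinct and lie in $Y$, so $s\le K$. Let $Y_i$ be the closed ball of radius $r(a_i)$ around $a_i$. It lies within distance $2D$ of $x$, and hence in $Y$. Since $r(a_i)\le\eta D<\Lambda$, (R2) gives $|Y_i|>k$.

Lemma 5.2 now gives a skeleton $S=S_\sigma$ with $|S\cap Y|\le k$ and points $p_i\in S\cap Y_i$. Set $p_0=x$ and $p_{s+1}=y$.

*Joining consecutive skeleton points.* Walk from $p_i$ to $a_i$, then to $a_{i+1}$, and then to $p_{i+1}$. Use Lemma 3.1(a) for the middle part. For the other two parts use Lemma 3.1(b), starting from $a_i$ and $a_{i+1}$ respectively; it applies by (R1). The resulting walk in $F$ has at most
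$$2C/\eta+4C\ln\Lambda+6\le2^q$$
edges. The lengths of these $s+1$ walks sum to at most $\alpha(1+2\eta)D$.

Let $\beta=\alpha(1+\eta)^{q+2}$, so that $\beta\le\alpha_j\le2$. By (R1), $\rho_K^H(p_i)\ge R-2D>4D$. Lemma 5.1 therefore applies to each of these walks that has distinct ends. Hence $B$ contains the edges $p_ip_{i+1}$ with $p_i\ne p_{i+1}$, and their total weight is at most $\beta D$.

*The second recursive call.* Suppose that $s\ge1$ and $p_1\ne p_s$, and let $H'=B[S]$. Then $d_{H'}(p_1,p_s)\le2D$. Since $H'$ dominates $H$, every vertex at $H'$-distance less than $R-2D$ from $p_1$ lies in $S\cap Y$. Consequently
$$\rho_k^{H'}(p_1)\ge R-2D>2CD\ge C\,d_{H'}(p_1,p_s).$$
By induction, $U$ has an edge $p_1p_s$ of weight at most $\alpha\,d_{H'}(p_1,p_s)$.

*The last step.* In all cases, including $s=0$ and $p_1=p_s$, the graph $B\cup U$ has an $x$–$y$ walk with at most three edges and length at most $\alpha\beta D$. We have $(1+\eta)^2\alpha\beta D=\alpha_jD<R/2$. Lemma 5.1 with $h=2$ completes the induction. ∎

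**Correctness.** Since $K_J\ge n$, we have $\rho^G_{K_J}(x)=\Lambda$. Every finite distance is less than $n^4=\Lambda/C_J$. By Lemma 5.3, the edge $xy$ of $\mathrm{SD}_J(G)$ exists exactly when $d_G(x,y)$ is finite, and its weight is then a $(1+\epsilon)$-estimate. We find it by trying every label at $x$.

**Space.** The unrolled program contains $2^{J-j}$ copies of level $j$. By (3) it has $O(2^J(\ell_0+q))=O(\log n)$ lines. It can be generated and stored in $O(\log n\log\log n)$ bits, and a line number fits within the bound (1).

A line calls only earlier lines, so each line has at most one active frame. A line in the body of step 4 is called only while the frame of that union is active, and it reads the seed from that frame. The stack is therefore no larger than the sum of the frame sizes over all lines.

Charge step 1 of each recursive call to its caller, because the operand of that step has the caller's label length. A copy of level $j\ge1$ is then charged for $O(q)$ lines with labels of $O(\ell_j)$ bits. It is also charged for $O(1)$ lines that handle a seed and have labels of $O(t\ell_j)$ bits. By (1), its total is $O(\lambda\ell_j)$. A copy of level $0$ costs $O(\ell_0^2)$. The input line and the outermost pruning cost $O(\log n)$. Using (3) and $\ell_0\le t\lambda$, the stack size is
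$$O\Big(\log n+2^J\ell_0^2+\sum_{j=1}^J2^{J-j}\lambda\ell_j\Big)=O\big(\log n+2^J\ell_0(\ell_0+J\lambda)\big)=O(t\lambda\log n).$$
This is the claimed bound.

**Printing a walk.** Every edge of a derived graph stands for one or two edges of an operand, whose total weight is at most its own. To print it, find those edges as in Section 2.2, return to the starting vertex, and repeat the one or two moves in printing mode. An input edge prints itself. The frame sizes do not change. ∎

### 5.2 Proof of Theorem 3.2

By the scaling above, with $\epsilon$ reduced by a constant factor, we may assume that the weights are at most $n^3$. Put
$$k=\lceil n^{\delta/2}\rceil,\qquad T=\lceil4/\delta\rceil,\qquad m=\lceil4T/\epsilon\rceil,\qquad h=\lceil\log(2m+4)\rceil.$$
We define graphs $G_i$ on sets $V_i$ containing $x$ and $y$, starting from $G_0=G$. Weights are recomputed whenever they are needed.

**Lists.** For $z\in V_i$, let $N(z)$ be the first $k$ vertices of its component in $G_i$, ordered by distance from $z$ and then by name. If the component is smaller, take all of it. Dijkstra's algorithm finds this list and its distances while storing only the list. At each step it scans all edges leaving the vertices found so far.

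Let $F_i$ be $G_i$ together with an edge of weight $d_{G_i}(z,z')$ for every $z$ and every $z'\in N(z)\setminus\{z\}$. Call a list *full* if it has $k$ elements.

**Skeletons.** Fix a prime $\pi\in(n,2n]$. A pair $(c,c')$ selects the vertices $v\in V_i$ with $(cv+c')\bmod\pi<\lceil8\pi/k\rceil$. A random pair selects each vertex with probability between $8/k$ and $9/k$. By Chebyshev's inequality it misses a given full list with probability at most $1/8$.

By Markov's inequality, some pair selects at most $36|V_i|/k$ vertices and hits at least half of the full lists not yet hit. Find such a pair by exhaustive search and store it. After at most $1+\log n$ repetitions, every full list is hit.

Let $V_{i+1}$ consist of $x$, $y$ and the selected vertices. Membership is determined by the stored pairs. For large $n$ we have $|V_{i+1}|\le2+n^{-\delta/4}|V_i|$, so $|V_T|\le5$. The weight between two vertices in $G_{i+1}$ is the least length of a walk between them in $F_i$ with at most $2^h$ edges.

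**Accuracy.** The graph $G_{i+1}$ dominates $G_i$. Suppose that $d_{G_i}(x,y)$ is finite. Let $r(z)$ be the largest distance in $N(z)$ if that list is full, and $\infty$ otherwise. Apply Lemma 3.1(a) to $G_i$ and $F_i$, with $C=\alpha=1$.

Each intermediate vertex $a$ given by the lemma has finite radius. So $N(a)$ contains a point of $V_{i+1}$, which is $a$ itself or is joined to $a$ in $F_i$ by an edge of weight at most $r(a)$. Making a detour to each of these points splits the route into walks of at most $2m+4$ edges between vertices of $V_{i+1}$. Therefore
$$d_{G_{i+1}}(x,y)\le(1+2/m)\,d_{G_i}(x,y).$$
Since $(1+2/m)^T\le e^{\epsilon/2}\le1+\epsilon$, the distance in the constant-size graph $G_T$ is the required estimate.

**Resources.** A weight of $G_{i+1}$ is computed by Savitch's midpoint recursion of depth $h$. This asks for at most $(2n)^h$ weights of $F_i$, and each of those asks for $n^{O(1)}$ weights of $G_i$. The total time, including the searches for pairs, is $n^{O(Th)}$. Each of the $T$ levels holds $O(k+h+\log n)$ numbers. For fixed $\epsilon$ and $\delta$ these have $O(\log n)$ bits, so the space is $O(n^\delta)$. ∎

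### 5.3 Proof of Proposition 3.3

Given a digraph, form an undirected graph on the pairs $(v,i)$ with $0\le i\le L$. Join $(u,i)$ to $(v,i+1)$ if $u=v$ or $u\to v$ is an arc. The distance from $(u,0)$ to $(v,L)$ equals $L$ if $v$ is reachable from $u$ in at most $L$ steps. Otherwise it is at least $L+2$, by parity.

A $(1+1/L)$-estimate distinguishes the two cases. It thus gives adjacency in the digraph whose arcs are the walks of at most $L$ steps. Compose this transformation $\lceil\log N/\log L\rceil$ times, recomputing each input bit on demand. The result is the reachability relation, and the space bounds of the stages add. ∎

### 5.4 Proof of Corollary 3.4

Let $\epsilon'$ be a sufficiently small constant multiple of $\epsilon$. Use Theorem 3.1 or Theorem 3.2 with accuracy $\epsilon'$.

(a) Enumerate all $\kappa$-tuples of centers. For each tuple, assign every point to its center of least estimated distance and accumulate the estimated cost. Keep the best tuple and recompute its assignment for output. The estimated cost of any assignment lies between its true cost and $(1+\epsilon')^2$ times that cost. The extra space is $O(\kappa\log n)$.

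(b) The algorithms need the same weight every time they read an edge. We obtain this by randomly shifted rounding, as in Saks and Zhou (1999). Let $\tau=\epsilon'\gamma$. Choose $u$ uniformly from $\{0,\dots,10n-1\}$, and use the thresholds $\tau(i+u/(10n))$ for $i\in\mathbb Z$. Each mass $\mu(Q_z)$ is within $\tau/(30n)$ of a threshold for at most one value of $u$. With probability at least $9/10$, no mass is that close.

Let $A$ bound the number of masses that the algorithm reads. At each read, estimate the mass from $O((n/\tau)^2\log A)$ fresh stream points and round the estimate down to a threshold. This needs $O(\log n)$ bits. By Hoeffding's inequality, all estimates have error less than $\tau/(30n)$ with probability at least $9/10$.

On both events, every read of a given mass returns the same value, which is at most $\tau$ below the truth. The resulting edge weights are overestimates by a factor of at most $1/(1-\epsilon')$. They are at least $1$, so rounding them up to multiples of $\epsilon'$ costs a further factor of at most $1+\epsilon'$. After rescaling they are polynomially bounded positive integers, and the theorems apply. A run that exceeds its time or space bound is stopped. The success probability is at least $4/5$. ∎
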